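# Universality of Riemannian Convex Potential Maps from the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Amos and Lipman (2021) proved that every $c$-concave function on a compact Riemannian manifold can be approximated, together with its gradient, by finite minima of shifted squared distances. Their theorem makes Riemannian convex potential maps universal. We give a shorter proof in the same generality. The approximants come from a finite subcover, and convergence of their gradients comes from evaluating one inequality at two points. The density proof quotes only the theorems of Hopf–Rinow and Rademacher. It uses no $c$-transform, cut locus, logarithmic map or semiconcavity.

## 1. Introduction

A generative model on a manifold can be built by parameterizing an optimal transport (OT) map. By McCann (2001), such maps have the form $x\mapsto\exp_x(-\nabla\phi(x))$ with $\phi$ a $c$-concave function. The Riemannian Convex Potential Maps (RCPMs) of Cohen et al. (2021) take $\phi$ to be *discrete*: a minimum of finitely many functions $\frac12d(\cdot,y_i)^2+\alpha_i$. Their main theorem says that discrete potentials are dense among all $c$-concave ones, and universality of the model follows.

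The difficult part is convergence of gradients, since the squared distance is not smooth. The original proof handles this with several results from Riemannian transport theory, among them that an OT map almost never sends a point to its cut locus.

In this note we replace those results by one elementary lemma, in which the distance is bounded from above and never differentiated. Applied to a discrete potential, the lemma computes the gradient. Applied to the target potential, it shows that these gradients converge.

## 2. Related Work

**Potential maps on manifolds.** Cohen et al. (2021) sample the $c$-transform of the target on an $\epsilon$-net. They obtain a unique minimizer from Lemma 7 of McCann (2001), place it off the cut locus using Villani (2009), show that the discrete minimizers approach it, and conclude by continuity of the logarithmic map. Micheli et al. (2026, Theorem 4.1 and Lemma H.6) prove universality and gradient convergence for $c$-transforms of neural networks. They also give dimension-dependent lower bounds on the error of discrete potentials.

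**Convexity and semiconcavity.** In Euclidean space, convergence of convex functions forces convergence of their gradients wherever these exist (Rockafellar, 1970, Theorem 24.5). This transfers to manifolds once the squared distance is known to be uniformly semiconcave (Cordero-Erausquin et al., 2001). It is the shortest existing route to the theorem that we know of, and Section 5 compares it with ours.

**Minimizing sequences and slopes.** Lemma 1 below is a variant of known statements. Its case without an error term is essentially McCann's Lemma 7. Azagra and Ferrera (2004) show that minimizing sequences of a Riemannian inf-convolution converge at points that have a proximal subgradient.

The devices we use also have precedents. Pairing an error $\epsilon^2$ with a step $\epsilon$ is familiar from nearest-point problems (Fitzpatrick, 1980; Borwein and Fitzpatrick, 1989). Our two distance bounds are those used to estimate slopes of the Hopf–Lax semigroup (Ambrosio et al., 2014, Section 3). The covering step comes from the lattice proof of the Stone–Weierstrass theorem (Stone, 1948). Our contribution is the short proof assembled from these ideas, and it assumes none of the results just listed.

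## 3. Background

### 3.1 Manifold operations

Let $\mathcal M$ be a smooth, compact, connected Riemannian manifold without boundary, with distance $d$ and diameter $D$. Connectedness is implicit in Cohen et al., who also use $D<\infty$. We quote two textbook facts.

- **Hopf–Rinow** (do Carmo, 1992, Chapter 7). The map $\exp_x$ is defined on all of $T_x\mathcal M$. For every $y$ there is $v\in T_x\mathcal M$ with $\exp_xv=y$ and $|v|=d(x,y)$.
- **Rademacher** (Evans and Gariepy, 1992, Section 3.1, applied in charts). A Lipschitz function on $\mathcal M$ is differentiable outside a set of volume zero.

We call a vector $v$ as in the first fact a *shortest velocity* from $x$ to $y$. It need not be unique. Recall that the geodesic $s\mapsto\exp_x(sw)$ has constant speed $|w|$, and that differentiability of $f$ at $x$ means

$$f(\exp_xw)-f(x)=\langle\nabla f(x),w\rangle+o(|w|)\qquad(w\to0).\tag{1}$$

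### 3.2 $c$-concavity

Put $c(x,y)=\frac12d(x,y)^2$.

**Definition 1.** We call $\phi:\mathcal M\to\mathbb R\cup\{-\infty\}$, $\phi\not\equiv-\infty$, *$c$-concave* when it can be written as

$$\phi(x)=\inf_{y\in\mathcal M}\big(c(x,y)+\psi(y)\big)\tag{2}$$

for some $\psi:\mathcal M\to\mathbb R\cup\{\pm\infty\}$.

By the triangle inequality,

$$c(x,y)-c(z,y)=\tfrac12\big(d(x,y)+d(z,y)\big)\big(d(x,y)-d(z,y)\big)\le D\,d(x,z).$$

Taking infima gives $\phi(x)\le\phi(z)+D\,d(x,z)$. Hence every $c$-concave function is finite and Lipschitz. In particular, $\psi$ never equals $-\infty$.

### 3.3 Riemannian optimal transport

Let $\mu,\nu$ be Borel probability measures on $\mathcal M$, with $\mu$ absolutely continuous with respect to volume. McCann (2001, Theorem 9) shows that among maps $s$ pushing $\mu$ to $\nu$, the cost $\int c(x,s(x))\,d\mu(x)$ has a $\mu$-a.e. unique minimizer $t$, and that

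$$t(x)=\exp_x(-\nabla\phi(x))\tag{3}$$

for some $c$-concave $\phi$. This identifies the map in Theorem 2 and plays no part in Theorem 1.

## 4. Riemannian Convex Potential Maps

### 4.1 Discrete $c$-concave functions

A *discrete $c$-concave function* is a finite minimum

$$h(x)=\min_{1\le i\le m}\big(c(x,y_i)+\alpha_i\big),\qquad y_i\in\mathcal M,\quad\alpha_i\in\mathbb R.$$

This is (2) with $\psi=+\infty$ outside a finite set. We say that the center $y_i$ is *active* at $x$ if its term attains the minimum there. An active center $y$ satisfies

$$h(z)-h(x)\le c(z,y)-c(x,y)\qquad\text{for all }z\in\mathcal M.\tag{4}$$

The next lemma recovers a gradient from an inequality of this kind, even when the inequality holds only approximately.

**Lemma 1.** *Let $f:\mathcal M\to\mathbb R$ be differentiable at $x$, and let $\epsilon_n\in(0,1]$ tend to $0$. Suppose that points $y_n\in\mathcal M$ satisfy*

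$$f(z)-f(x)\le c(z,y_n)-c(x,y_n)+\epsilon_n^2\qquad\text{for all }z\in\mathcal M.\tag{5}$$

*If $v_n$ is any shortest velocity from $x$ to $y_n$, then $v_n\to-\nabla f(x)$.*

*Proof.* Write $p=\nabla f(x)$ and drop the index $n$. Take one step from $x$ toward $y$, and another from $x$ along $p$:

$$d(\exp_x(\epsilon v),y)\le|v|-\epsilon|v|,\qquad d(\exp_x(\epsilon p),y)\le|v|+\epsilon|p|.$$

The first bound follows the rest of the geodesic to $y$, and the second goes back through $x$. Use these two points as $z$ in (5). Since $|v|\le D$, expansion (1) gives

$$\begin{aligned}
\epsilon\langle p,v\rangle+o(\epsilon)&\le\tfrac12\big(|v|-\epsilon|v|\big)^2-\tfrac12|v|^2+\epsilon^2,\\
\epsilon|p|^2+o(\epsilon)&\le\tfrac12\big(|v|+\epsilon|p|\big)^2-\tfrac12|v|^2+\epsilon^2.
\end{aligned}$$

Dividing by $\epsilon$, we get

$$\langle p,v\rangle+|v|^2\le o(1),\qquad |p|^2-|p||v|\le o(1).$$

Twice the sum of these inequalities reads

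$$|p+v|^2+\big(|p|-|v|\big)^2\le o(1),$$

so $v\to-p$. $\square$

By (4), the lemma applies to a discrete $h$ with constant sequences $y_n=y$, $v_n=v$, and $\epsilon_n=1/n$. Therefore, if $h$ is differentiable at $x$,

$$\nabla h(x)=-v\quad\text{for every shortest velocity $v$ from $x$ to an active center.}\tag{6}$$

**Expressive power.** We can now prove the main theorem.

**Theorem 1** (Cohen et al., 2021, Theorem 1). *For every $c$-concave $\phi$ on $\mathcal M$ there are discrete $c$-concave functions $\phi_n$ such that $\phi_n\to\phi$ uniformly and $\nabla\phi_n(x)\to\nabla\phi(x)$ for almost every $x$.*

*Proof.* Write $\phi$ as in (2).

**Uniform convergence.** Fix $n\ge1$. The open sets

$$\{x:\ c(x,y)+\psi(y)<\phi(x)+n^{-2}\},\qquad\psi(y)\in\mathbb R,$$

cover $\mathcal M$ by (2). Choose a finite subcover, and let $\phi_n$ be the minimum of the corresponding functions $c(\cdot,y)+\psi(y)$. Then

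$$\phi\le\phi_n\le\phi+n^{-2}.\tag{7}$$

**Pointwise convergence of gradients.** By Rademacher's theorem, $\phi$ and all the $\phi_n$ are differentiable at almost every $x$. Fix such an $x$. Let $y_n$ be a center of $\phi_n$ active at $x$, and let $v_n$ be a shortest velocity from $x$ to $y_n$. By (7) and (4), every $z$ satisfies

$$\phi(z)-\phi(x)\le\phi_n(z)-\phi_n(x)+n^{-2}\le c(z,y_n)-c(x,y_n)+n^{-2}.$$

This is (5) with $f=\phi$ and $\epsilon_n=1/n$. Hence (6) and Lemma 1 give $\nabla\phi_n(x)=-v_n\to\nabla\phi(x)$. $\square$

### 4.2 Universality

A single-block RCPM is a map $x\mapsto\exp_x(-\nabla h(x))$ with $h$ discrete $c$-concave.

**Theorem 2** (Cohen et al., 2021, Theorem 2). *Let $\mu,\nu$ be probability measures on $\mathcal M$, with $\mu$ absolutely continuous, and let $t$ be the OT map from $\mu$ to $\nu$. Some sequence of single-block RCPMs converges to $t$ $\mu$-almost everywhere, and hence in probability.*

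*Proof.* Apply Theorem 1 to the potential in (3). The exceptional set has volume zero, so it is $\mu$-null. Outside it, continuity of $\exp_x$ gives $\exp_x(-\nabla\phi_n(x))\to\exp_x(-\nabla\phi(x))=t(x)$. $\square$

The geometric part of McCann's theorem is itself a consequence of Lemma 1. Kantorovich duality (Villani, 2009, Theorems 4.1 and 5.10) says that optimal couplings of $\mu$ and $\nu$ exist and that, for some $c$-concave $\phi$, all of them are concentrated on pairs $(x,y)$ satisfying (4) with $h=\phi$. Wherever $\phi$ is differentiable, Lemma 1 with constant sequences forces $y=\exp_x(-\nabla\phi(x))$. Thus the optimal coupling is unique and is induced by (3).

## 5. Discussion

**Comparison with earlier proofs.** All three routes to Theorem 1 use shortest geodesics and almost-everywhere differentiability. The table lists what each needs in addition.

| Proof | Regularity of $c$ beyond Lipschitz continuity | Further results quoted |
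|---|---|---|
| Cohen et al. | $\nabla_xc(x,y)=-\log_xy$ off the cut locus, continuously in $y$ | The involution $\phi^{cc}=\phi$; McCann's Lemma 7; OT maps avoid the cut locus a.e. |
| Semiconcavity | A second-order upper bound on $c(\cdot,y)$, uniform in $y$ and valid across the cut locus | Convergence of gradients of convex functions, applied in charts |
| Section 4.1 | None | None |

The semiconcavity argument is brief when both of its inputs are quoted. Written out, it needs a Hessian comparison or a construction of smooth upper supports with uniform $C^2$ bounds, followed by a limiting argument for supergradients. The computation in Lemma 1 replaces both steps.

**The choice of approximants.** The gradient argument applies to any discrete $c$-concave sequence $\phi_n$ converging uniformly to $\phi$. One takes $\epsilon_n^2=2\|\phi_n-\phi\|_\infty+1/n$, which is at most $1$ for large $n$. In particular, it covers the $\epsilon$-net approximants of Cohen et al. Convergence holds at every point where all the gradients exist.

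**The role of the square.** Gradient convergence does not follow from uniform approximation and Rademacher's theorem alone. Suppose $\dim\mathcal M\ge1$ and replace $c$ by $d$. The covering step still approximates $0=\inf_yd(\cdot,y)$ uniformly. However, a finite minimum of functions $d(\cdot,y_i)+\alpha_i$ is $1$-Lipschitz and decreases at unit rate toward an active center, so its gradient has norm one almost everywhere. With the squared distance, the slope records how far away the active center is, and this is what Lemma 1 uses.

## 6. Conclusion

We have reproved the density of discrete $c$-concave functions and the universality of RCPMs under the original hypotheses. Compactness supplies the approximants. One step toward an active center and one step along the gradient then show that their gradients converge.
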